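# Lower Bounds for Binary Matrix Completion with Concave Spectral Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In link prediction and recommendation, a binary matrix often has to be completed from a sample of its ones. Nonconvex penalties on the singular values have been proposed for this task as an improvement on the nuclear norm. We determine how much they can gain when the $n\times n$ target is a thresholded product of Gaussian factors of fixed rank $k\ge2$. Each one is revealed with probability $\delta\le0.9$, and $d=\delta n$ is large. With high probability, for every concave penalty and every tuning, each global minimizer of the weighted square loss model over binary matrices has error at least of order $d^{-1/(k+1)}$. The nuclear norm attains this order. Real-valued global minimizers have error at least of order $d^{-1/k}/\log d$. For $k\ge7$, small $\delta$ and the customary weights, we also construct a thresholded rank-$k$ matrix on which rounding them at a fixed level leaves error at least of order $d^{-O(1/\sqrt k)}$. In contrast, for fixed $k$ and $d$, a polynomial-time algorithm has error $O(d^{-1/2})$ as $n\to\infty$, which is optimal under the planted coloring conjecture.

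*Keywords:* Binary matrix completion, Lower bounds, Nonconvex regularizers, Positive and unlabeled learning

## 1. Introduction

Matrix completion asks for the missing entries of a matrix that has low rank [2]. In many applications the data are single bits obtained by quantizing such a matrix [3]. Often only the ones are recorded: a network lists some of its links and none of its non-links. Hsieh, Natarajan and Dhillon [4] formalized this as positive and unlabeled (PU) matrix completion and treated it with the nuclear norm.

Liu and Shan [1] replaced the nuclear norm by the truncated nuclear norm (TNN), the capped $\ell_1$ penalty or the log-sum penalty (LSP). For an $n\times n$ target and sampling rate $\delta$, they state an error bound of order $1/(\delta^2n)$. Their synthetic targets are products of two Gaussian factors of rank $k=5$, thresholded at $1/2$.

In this paper, we find the best order of error that their model can reach on these targets, over all choices of regularizer and parameters. For $k=5$ and fixed $\delta\le0.9$ it is $n^{-1/6}$. Hence Theorem 2 of [1] does not hold as stated, and nonconvexity gains at most a constant factor over the nuclear norm.

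With $k\ge2$ fixed and $d=\delta n$ large, we make three contributions.

- *For Gaussian factors and $\delta\le0.9$, every binary global minimizer has error $\Omega(d^{-1/(k+1)})$, even if the regularizer is chosen with knowledge of the target. The nuclear norm matches this. Real-valued global minimizers have error $\Omega(d^{-1/k}/\log d)$.*
- *For $k\ge7$ and small $\delta$, we construct a target on which every global minimizer, rounded at a fixed level, has error $\Omega(d^{-2/(\sqrt{2k}-2)})$. This assumes that unobserved entries have weight $\Omega(\delta)$, as they do in [1] and [4].*
- *The dependence of the exponent on $k$ is not forced by computational limits. For fixed $d$ and $n\to\infty$, a polynomial-time algorithm has error $O(d^{-1/2})$ on every thresholded rank-$k$ matrix. Under the planted coloring conjecture, no polynomial-time method has a smaller order of error.*

Section 2 reviews earlier work. Section 3 gives the model and the lower bounds, Section 4 gives the algorithm, and Section 5 concludes. The longer proofs are in the appendices.

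**Notation**: The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms, and $\|X\|_1=\sum_{i,j}|X_{ij}|$. The TNN is $T_\mu(X)=\sum_{i>\mu}\sigma_i(X)$. The relation $\ge$ between matrices is entrywise, and $I[\cdot]$ is an indicator. Positive constants $c,C,d_0$ depend only on $k$ unless stated otherwise. Unnumbered constants may change between lines.

## 2. Related work

The bounds of [4] are proportional to the radius of a nuclear norm ball. For nonconvex penalties, [5] proved faster rates than those of the nuclear norm when the target has exactly low rank and large nonzero singular values. Thresholding destroys both properties.

Minimax lower bounds are known for Schatten balls [6] and for smooth latent variable models [7], and the nuclear norm nearly attains them. Such bounds apply to all estimators, so they cannot isolate a defect of regularization. For thresholded low-rank matrices with both labels sampled, exhaustive search has an error exponent that does not depend on $k$ [8].

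The closest lower bounds concern particular families of methods. In sparse regression, [9] constructed designs on which coordinate-separable penalties have bad local minima. For stochastically transitive matrices, [10] proved that singular value thresholding is suboptimal. Our bounds concern global minima, hold for all concave spectral penalties at once, and allow a weighted loss and a binary constraint. In this setting no formula for the minimizer is available.

As an upper bound, the exponent $1/(k+1)$ is not new. For $d\gtrsim\log n$ it follows by inserting a block approximation into the analysis of singular value thresholding in [11], which sharpens [12]. Computational barriers for the related problem of graphon estimation were studied in [13].

Our proofs borrow several ideas. Block approximations come from the regularity lemma of Tidor and Yu [14]. The singular value estimate uses the Fourier slice argument for the Radon transform [15]. Integer inner product matrices were used in [16] to separate sign rank from discrepancy. The algorithm combines partition refinement [17], cut norm approximation [18] and concave potentials from decision tree boosting [19].

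## 3. Problem formulation

Let $\mathcal M_k$ be the set of $n\times n$ matrices of the form
$$M_{ij}=I[\langle u_i,v_j\rangle\ge 1/2],\qquad u_i,v_j\in\mathbb R^k.$$
In the *Gaussian model* of [1], the $u_i$ and $v_j$ are independent standard Gaussian vectors. Given $M$, the entries $A_{ij}$ of the observation matrix are independent Bernoulli variables with means $\delta M_{ij}$. Let $\Omega$ be the support of $A$, and let $d=\delta n$.

For a weight $\omega\in(0,1)$, the model is
$$\min_{X\in\mathcal X}\ L_\omega(X)+\Phi(X),\qquad L_\omega(X)=\omega\sum_{(i,j)\in\Omega}(1-X_{ij})^2+(1-\omega)\sum_{(i,j)\notin\Omega}X_{ij}^2.\tag{1}$$
A *solution* means a global minimizer. We assume the following.

- *The feasible set $\mathcal X$ contains $\{0,1\}^{n\times n}$. Model (4) of [1] uses exactly this set, while the algorithm of [1] works over $\mathbb R^{n\times n}$.*
- *The regularizer $\Phi$ is **admissible**: it takes values in $[0,\infty]$, it is finite at $0$, and $\Phi(Y)\le\Phi(X)$ whenever $T_\mu(Y)\le T_\mu(X)$ for all $\mu\ge0$.*

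The regularization parameter is absorbed into $\Phi$. Nonnegative multiples of the TNN are admissible, and so are constraints on the rank or the nuclear norm.

Every penalty $\sum_i r(\sigma_i(X))$ with $r$ nondecreasing, concave and zero at $0$ is also admissible. To see this, note that $\sum_i\min(\sigma_i(X),t)=\min_\mu(\mu t+T_\mu(X))$. On any finite set of points, $r$ agrees with a nonnegative combination of the functions $\min(\cdot,t)$. This covers capped $\ell_1$, LSP, Schatten-$p$ penalties with $p\le1$, and the rank.

Admissibility enters the lower bounds mainly through the next lemma.

**Lemma 1.** *Let $\hat X$ solve (1). If $Y$ is binary, has rank at most $K$ and satisfies $L_\omega(Y)<L_\omega(\hat X)$, then $T_K(\hat X)<\|Y\|_*$.*

*Proof.* Otherwise $T_\mu(Y)\le\|Y\|_*\le T_\mu(\hat X)$ for $\mu\le K$, while $T_\mu(Y)=0$ for $\mu>K$. Thus $\Phi(Y)\le\Phi(\hat X)<\infty$, and $Y$ has a smaller objective than $\hat X$. ∎

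**Recovery error of (1).** As in [1], the error is $R(X)=\|X-M\|_F^2/n^2$.

**Theorem 1** (Main Result 1). *Consider the Gaussian model with $k\ge2$, $\delta\le0.9$ and $d\ge d_0$. With probability at least $1-1/n$, the following hold simultaneously for all $\omega$, all admissible $\Phi$ and all solutions $\hat X$ of (1).*

*(a) If $\mathcal X=\{0,1\}^{n\times n}$, then $R(\hat X)\ge c\,d^{-1/(k+1)}$.*

*(b) For every $\mathcal X\supseteq\{0,1\}^{n\times n}$, we have $R(\hat X)\ge c\,d^{-1/k}/\log d$. The logarithm can be dropped if $\delta\le1/\log n$.*

The proof is in Appendix B. Any matrix close to $M$ must reproduce the threshold boundary, which gives it a long tail of singular values. We build a competitor that coarsens the boundary and spends a little rank on fitting accidental gaps in the sample. It has a smaller loss and no larger TNN of any order, so no tuning can prefer the accurate matrix.

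Part (a) is sharp, as Appendix C shows.

**Theorem 2.** *Let $k\ge2$, $d\ge d_0$ and $M\in\mathcal M_k$. Take $\mathcal X=\{0,1\}^{n\times n}$, $\omega=1-\delta/2$ and $\Phi(X)=C_0\sqrt d\,\|X\|_*$ for a suitable absolute constant $C_0$. Then any solution satisfies $\mathbb E R(\hat X)\le C\,d^{-1/(k+1)}$.*

Theorem 1 does not cover a solution that is rounded afterwards, as in [4]. The next theorem shows that the worst-case exponent still tends to zero as $k$ grows.

**Theorem 3** (Main Result 2). *Let $k\ge7$, and let $D$ be the largest integer with $1+D(D+1)/2\le k$, so that $D\ge\sqrt{2k}-2$. Fix $\tau,\kappa\in(0,1)$, and let the constants depend on $k,\tau,\kappa$. If $d\ge d_0$ and $\delta\le c$, there is $M\in\mathcal M_k$ for which the following holds with probability at least $1-e^{-cn}$. For all $\omega\le1-\kappa\delta$, all admissible $\Phi$ and all solutions $\hat X$ of (1),*
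$$\#\{(i,j):M_{ij}=1,\ \hat X_{ij}<\tau\}\ \ge\ c\,d^{-2/D}n^2.$$
*In particular, rounding $\hat X$ at any level at least $\tau$ gives error at least $c\,d^{-2/D}$.*

With $\kappa=1/2$, this includes the weights $\omega=\delta/2$ of [1] and $\omega=1-\delta/2$ of [4]. Appendix D gives the construction.

## 4. Algorithm

We now show that an exponent independent of $k$ can be reached in polynomial time when $d$ is fixed. The algorithm is given $k$ and $\delta$. Its constants are far too large for practical use.

### 4.1 Basic algorithm

A *grid* consists of a partition of the rows and a partition of the columns. For a block $a\times b$, let $p=p_{ab}$ be the density of ones of $M$, and put $\bar p=\min(p,1-p)$. We write $\operatorname{av}$ for the average over blocks with weights $|a||b|/n^2$. For a level $t\in(0,1]$, define
$$w_t(p)=\frac{t\bar p}{(t+\bar p)^2},\qquad \Gamma_t=\operatorname{av}[w_t(p)\bar p],\qquad \Psi_t=\operatorname{av}[t\log(1+\bar p/t)].$$

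Alon and Naor [18] give a deterministic polynomial-time algorithm that, for any matrix $Z$, finds sign vectors $x,y$ for which $x^\top Zy$ is at least $\rho$ times its maximum. Here $\rho>0$ is an absolute constant.

**Algorithm 1** (one refinement). *Input:* a grid, a level $t$, and an observation matrix $A'$ of rate $\delta'$.

1. Let $\hat p_{ab}$ be the mean of $A'/\delta'$ on $a\times b$, clipped to $[0,1]$.
2. For every assignment $S$ of signs to the blocks, run the Alon–Naor algorithm on the matrix $Z^S_{ij}=S_{ab}\,w_t(\hat p_{ab})(A'_{ij}/\delta'-\hat p_{ab})$, where $i\in a$ and $j\in b$.
3. Keep the triple $(S,x,y)$ with the largest $x^\top Z^Sy$. Split the row parts by $x$ and the column parts by $y$.

### 4.2 The whole algorithm

From $A$ we can simulate independent observation matrices of any rates $\delta_l$ with $\sum_l\delta_l\le\delta$. Retain each observed entry with probability $(1-\prod_l(1-\delta_l))/\delta$. For a retained entry, draw independent Bernoulli$(\delta_l)$ variables conditioned on not all being zero. Every call below uses a fresh matrix obtained in this way.

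**Algorithm 2.**

1. Start from the grid with one block.
2. For $s=1,\dots,s_0$, and within it for $j=0,\dots,s-1$, set $t=2^{j-s}$ and $\eta=2^{-s}/(j+1)^2$. Run Algorithm 1 at level $t$ a total of $\lceil C_2(j+1)^2\rceil$ times, with $\delta'n=C_1/(t\eta)$.
3. Compute $\hat p$ from a last sample of rate $1/n$, and output $I[\hat p_{ab}\ge1/2]$ on each block.

Since $\sum_j(j+1)^42^{-j}$ converges, the rates sum to at most $C_34^{s_0}/n$. We take the largest $s_0$ with $C_34^{s_0}\le d$.

### 4.3 Algorithm analysis

**Recovery error.** The following lemma measures the progress of one call. It is proved, together with Theorem 4, in Appendix E.

**Lemma 2.** *There are constants $C_1\ge1$ and $c_1,c_2>0$ with the following property. Let $t,\eta\in(0,1]$ and $\delta'n\ge C_1/(t\eta)$. Suppose that the grid is independent of $A'$, has at most $K\le c_1t\eta\,n^{1/4}$ parts on each side, and satisfies $\Gamma_t\ge\eta$. Then Algorithm 1 decreases $\Psi_t$ by at least $c_2\eta$ with probability at least $1-2n^{-1/4}$.*

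**Theorem 4.** *Let $M\in\mathcal M_k$, $d\ge d_0$ and $\log n\ge C\log^4d$. With probability at least $1-n^{-1/5}$, Algorithm 2 has error at most $Cd^{-1/2}$. Its running time is $\exp(\exp(C\log^4d))\,n^{O(1)}$.*

**Optimality.** In the planted coloring model, $2n$ vertices receive independent uniform colors from $\{1,\dots,q\}$. Pairs of different colors are joined independently with probability $\frac q{q-1}\cdot\frac{\Delta}{2n}$. The *planted coloring conjecture* [20], [21] concerns fixed $q$ and $\Delta<(q-1)^2$. It states that no polynomial-time test distinguishes this graph from $G(2n,\Delta/2n)$ with error probability tending to zero.

**Theorem 5.** *Assume the planted coloring conjecture, and fix $k\ge2$ and $d\ge1$. No polynomial-time estimator has error at most $10^{-3}d^{-1/2}$ with probability tending to one uniformly over $\mathcal M_k$.*

Appendix F gives the reduction.

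## 5. Conclusion

For thresholded Gaussian factors of rank $k\ge2$ and $\delta\le0.9$, the best error of the binary model of [1] has order $d^{-1/(k+1)}$, and the nuclear norm already attains it. Real-valued solutions also have an exponent that vanishes as $k$ grows. So do rounded solutions in the worst case, under the conditions of Theorem 3.

Several questions remain. We have not matched the exponents in Theorem 1(b) and Theorem 3 with upper bounds. The lower bounds do not cover stationary points that are not global minimizers. We also do not know whether error $O(d^{-1/2})$ is attainable in polynomial time when $d$ is a power of $n$.

## Appendix A. Block approximation

We may assume that the $u_i$ are distinct and that the $v_j$ are distinct. Indeed, enlarging the $u_i$ slightly makes all inequalities strict, after which small perturbations preserve $M$.

**Lemma 3** [14]. *For $h\in(0,1]$, each finite $P\subset\mathbb R^k$ has a partition $\Pi_h(P)$ into at most $Ch^{-k}$ parts with the following property. For any finite $P,P'$, the products of a part of $\Pi_h(P)$ and a part of $\Pi_h(P')$ on which $I[\langle u,v\rangle\ge1/2]$ is not constant contain at most $h|P||P'|$ pairs in total.*

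This is a case of Theorem 1.3 of [14]. The proof there partitions each set separately, so $\Pi_h(P)$ does not depend on $P'$.

**Lemma 4.** *For $k\ge2$, $M\in\mathcal M_k$ and $h\in(0,1]$, there is a binary $M^h\ge M$ with*
$$\|M^h-M\|_1\le hn^2,\qquad \operatorname{rank}M^h\le Ch^{-k},\qquad \|M^h\|_*\le Cnh^{-(k-1)/2}.$$

*Proof.* Fill every nonconstant block of Lemma 3 with ones. This gives the first two bounds. Choose $l$ with $2^lh\in(1/2,1]$, and write
$$M^h=M^{2^lh}+\sum_{j<l}\big(M^{2^jh}-M^{2^{j+1}h}\big).$$
We use $\|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|_F$. The first term has nuclear norm at most $Cn$, and the $j$-th difference has nuclear norm at most $Cn(2^jh)^{-(k-1)/2}$. Since $k\ge2$, these bounds form a convergent geometric series. ∎

## Appendix B. Proof of Theorem 1

Throughout, $n\ge d\ge d_0$ is large.

**Lemma 5.** *In the Gaussian model, with probability at least $1-n^{-2}$, we have $\sigma_j(M)\ge cn\,j^{-(k+1)/(2k)}$ for all $j\le c_3n/\log n$, where $c_3\in(0,1]$ is a constant.*

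*Proof.* We first treat an integral operator. Let
$$\mathcal U=[-1,1]^{k-1}\times[1,2k],\qquad \mathcal V=[0,1]^{k-1}\times[k,k+1].$$
Define $\mathcal H:L^2(\mathcal V)\to L^2(\mathcal U)$ by
$$\mathcal Hf(x,s)=\int_{\mathcal V}I[\langle(x,1),v\rangle\ge s]\,f(v)\,dv.$$
The inner product here always lies in $[1,2k]$.

For an integer $\Lambda\ge1$, consider the span of the functions $e^{2\pi i\langle\nu,v\rangle}$ on $\mathcal V$, with
$$\nu\in\{1,\dots,\Lambda\}^{k-1}\times\{3\Lambda+1,\dots,4\Lambda\}.$$
It has dimension $\Lambda^k$, and its members $f$ have integral zero. Extend them by zero outside $\mathcal V$.

In one coordinate, the Fourier transform of a single exponential has modulus at most $1/(\pi|\xi-\nu|)$. Its energy on $|\xi-\nu|\ge\Lambda$ is therefore at most $2/(\pi^2\Lambda)$. By Cauchy–Schwarz, a combination of $\Lambda$ consecutive exponentials has at least half of its energy within distance $\Lambda$ of its frequency range. Smallest singular values multiply under tensor products, so
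$$\int_B|\hat f|^2\ge2^{-k}\|f\|^2,\qquad B=[-\Lambda,2\Lambda]^{k-1}\times[2\Lambda,5\Lambda].$$

Since $\int f=0$,
$$\int_1^{2k}\mathcal Hf(x,s)e^{-2\pi i\zeta s}\,ds=-\frac{\hat f(\zeta x,\zeta)}{2\pi i\zeta}.$$
Apply Plancherel's theorem in $s$ and substitute $\xi=\zeta x$. The resulting domain $\|\xi\|_\infty\le\zeta$ contains $B$, so
$$\|\mathcal Hf\|^2\ge\int_B\frac{|\hat f(\xi,\zeta)|^2}{4\pi^2\zeta^{k+1}}\,d\xi\,d\zeta\ge c\Lambda^{-(k+1)}\|f\|^2.$$
Taking $\Lambda=\lceil j^{1/k}\rceil$ gives $\sigma_j(\mathcal H)\ge c\,j^{-(k+1)/(2k)}$ for every $j$.

We now pass to $M$. The map $(x,s)\mapsto u=(x,1)/(2s)$ is a diffeomorphism from $\mathcal U$ onto a compact set. It turns the kernel of $\mathcal H$ into $I[\langle u,v\rangle\ge1/2]$. We use it to identify $\mathcal U$ with its image.

Cut $\mathcal U$ and $\mathcal V$ into cubes of side $1/p$, where $p=\lceil C_4j^{1/k}\rceil$. Each cube has Gaussian probability at least $c_4p^{-k}$. Put $b=\lceil c_4np^{-k}/2\rceil$. Suppose that $j\le c_3n/\log n$, with $c_3$ small in terms of $C_4$. By Chernoff's bound, with probability at least $1-n^{-3}$, every cube contains at least $b$ of the corresponding latent vectors.

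Keep exactly $b$ vectors per cube, and let $M'$ be the resulting submatrix of $M$. Divide each cube into $b$ pieces of equal volume, one for each vector kept. Then $M'$ defines a step kernel with singular values $\sigma_i(M')/(bp^k)$. This kernel agrees with that of $\mathcal H$ outside the set $|\langle(x,1),v\rangle-s|\le C/p$, which has volume at most $C/p$. Weyl's inequality gives
$$\frac{\sigma_j(M')}{bp^k}\ge\sigma_{2j}(\mathcal H)-\sqrt{\frac C{pj}}\ge c\,j^{-(k+1)/(2k)}$$
when $C_4$ is large. Finally, $\sigma_j(M)\ge\sigma_j(M')$ and $bp^k\ge c_4n/2$. A union bound over $j$ completes the proof. ∎

**Lemma 6.** *In the Gaussian model with $\delta\le0.9$, fix $h$ with $d^{-1/(k+1)}\le h\le c$. With probability at least $1-Ce^{-cn}$, there is a binary $Y\ge A$ with*
$$\|Y\|_1\le\|M\|_1-hn^2,\qquad \operatorname{rank}Y\le Chd,\qquad \|Y\|_*\le Cnh\sqrt d.$$

*Proof.* Let $\mathcal I$ and $\mathcal J$ index the $u_i$ and $v_j$ within distance $1/2$ of $(2,0,\dots,0)$. Then $M=1$ on $\mathcal I\times\mathcal J$. Both sets have size at least $c_5n$ with probability at least $1-2e^{-cn}$.

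Choose $G=\lceil C_5hd\rceil$ disjoint groups of $g=\lfloor1/\delta\rfloor$ rows in $\mathcal I$, without looking at $A$. They fit because $Gg\le2C_5hn$ and $h$ is small. Call a pair consisting of a group and a column in $\mathcal J$ *empty* if none of its $g$ entries is observed. These events are independent, and each has probability $(1-\delta)^g\ge e^{-3}$. With probability at least $1-e^{-cn}$, there are at least $e^{-3}c_5Gn/2$ empty pairs.

Let $N$ be the indicator matrix of the entries in empty pairs. Since $g\ge1/(2\delta)$, a large $C_5$ gives $\|N\|_1\ge2hn^2$. Each group contributes a matrix of rank at most one and norm at most $\sqrt{gn}\le n/\sqrt d$. Hence $\operatorname{rank}N\le G$ and $\|N\|_*\le Gn/\sqrt d$.

Set $Y=M^h-N$. It is binary and satisfies $Y\ge A$. The stated bounds follow from Lemma 4, because $h^{k+1}\ge1/d$ implies $h^{-k}\le hd$ and $h^{-(k-1)/2}\le h\sqrt d$. ∎

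*Proof of Theorem 1.* We work on the events of Lemma 5 and of Lemma 6 for the two values of $h$ chosen below. These events do not involve $\omega$, $\Phi$ or $\mathcal X$.

Suppose that $R(\hat X)\le\varepsilon$. Weyl's inequality gives $\sigma_j(\hat X)\ge\sigma_{2j}(M)-n\sqrt{\varepsilon/j}$. Also $T_K(\hat X)\ge(j-K)\sigma_j(\hat X)$. Lemma 5 therefore yields a constant $c_6$ such that
$$T_K(\hat X)\ge c_6n\,j^{(k-1)/(2k)}\quad\text{if}\quad 2K\le j\le\frac{c_3n}{2\log n}\ \text{ and }\ \varepsilon\le c_6j^{-1/k}.\tag{2}$$
Let $U=\|M\|_1-|\Omega|$ be the number of unobserved ones. The matrix of Lemma 6 satisfies
$$L_\omega(Y)\le(1-\omega)(U-hn^2).\tag{3}$$
In both parts we put $K=\operatorname{rank}Y$.

(a) Take $h=d^{-1/(k+1)}$ and $\varepsilon=\gamma h$, with a constant $\gamma<1$. A binary $\hat X$ misses at most $\varepsilon n^2$ ones. By (3),
$$L_\omega(\hat X)\ge(1-\omega)(U-\varepsilon n^2)>L_\omega(Y).$$
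Here $K\le Ch^{-k}$ and $\|Y\|_*\le Cnh^{-(k-1)/2}$. Choose $j=\lceil C_6h^{-k}\rceil$, with $C_6$ so large that $j\ge2K$ and $c_6nj^{(k-1)/(2k)}\ge\|Y\|_*$. Then choose $\gamma$ so small that $\varepsilon\le c_6j^{-1/k}$. Since $j\le Cn^{k/(k+1)}$, all conditions of (2) hold. Thus $T_K(\hat X)\ge\|Y\|_*$, contradicting Lemma 1.

(b) Let $d_*=\min(d,n/\log n)$, so that $d/\log d\le d_*\le d$. Take
$$j=\lfloor c_3d_*/2\rfloor,\qquad \varepsilon=\gamma\,d_*^{1-1/k}/d,\qquad h=3\sqrt\varepsilon.$$
Since $1/(2k)<1/(k+1)$, this $h$ lies in the range of Lemma 6 for large $d$. The inequality $x^2\ge1-2|1-x|$, Cauchy–Schwarz and (3) give
$$L_\omega(\hat X)\ge(1-\omega)(U-2\sqrt\varepsilon\,n^2)>L_\omega(Y).$$
For large $d$ we have $K\le Cd^{1-1/(2k)}\le j/2$. For small $\gamma$ we have $\varepsilon\le c_6j^{-1/k}$ and
$$\|Y\|_*\le C\sqrt\gamma\,n\,d_*^{(k-1)/(2k)}\le c_6nj^{(k-1)/(2k)}.$$
Again (2) contradicts Lemma 1. Finally, $\varepsilon\ge\gamma d^{-1/k}/\log d$, and $\varepsilon=\gamma d^{-1/k}$ when $\delta\le1/\log n$. ∎

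The theorem also holds when $\Omega$ is a uniform subset of exactly $\lfloor\delta\|M\|_1\rfloor$ ones. The sampling enters only through the number of empty pairs, which decreases as $\Omega$ grows. A Bernoulli sample has at least that size with probability at least $1/2$, so the failure probability in Lemma 6 at most doubles.

## Appendix C. Proof of Theorem 2

We use Theorem 2.1 of [22]. Consider a graph on $N$ vertices with independent edges and largest edge probability $\Delta/N$. With probability at least $1-1/N$, the following holds. If the edges at any set of at most $10N/\Delta$ vertices are deleted, leaving maximum degree $\Delta'$, then the adjacency matrix is within $C(\sqrt\Delta+\sqrt{\Delta'})$ of the original expectation in spectral norm.

Obtain $A'$ from $A$ by zeroing all rows and columns with more than $4d$ ones. By Chernoff's bound, the expected numbers of these lines and of deleted ones are at most $Cnde^{-d}$. Apply Markov's inequality and the cited theorem with $N=2n$ and $\Delta=2d$. With probability at least $1-1/n-Cd^2e^{-d}$,
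$$\|A-A'\|_1\le n,\qquad \|A'-\delta M\|\le\lambda:=C_0\sqrt d.$$
These bounds are trivial if $M=0$.

For binary $X$ and $\omega=1-\delta/2$,
$$L_\omega(X)=\text{const}+\tfrac\delta2\|X-M\|_F^2-\langle A-\delta M,X\rangle.$$
As in the usual nuclear norm oracle inequality [23], compare $\hat X$ with $M^h$:
$$\begin{aligned}\tfrac\delta2\|\hat X-M\|_F^2&\le\tfrac\delta2hn^2+n+\lambda\|\hat X-M^h\|_*+\lambda\|M^h\|_*-\lambda\|\hat X\|_*\\&\le\tfrac\delta2hn^2+n+2\lambda\|M^h\|_*.\end{aligned}$$
Hence $R(\hat X)\le h+2/d+Ch^{-(k-1)/2}/\sqrt d$. Take $h=d^{-1/(k+1)}$, and use $R\le1$ on the exceptional event. ∎

## Appendix D. Proof of Theorem 3

**The target.** Put $m=D-2\ge1$, $P=\lceil(C_7d)^{1/D}\rceil$, $S=2mP^2$ and $N=SP^m$. Index the rows and columns of an $N\times N$ matrix by $(x,s)$ and $(y,t)$ in $\{1,\dots,P\}^m\times\{1,\dots,S\}$. Set
$$Z=\langle x,y\rangle+s-t,\qquad H=I[Z=0].$$
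Since $\langle x,y\rangle\le S/2$, we have $\|H\|_F^2\ge P^{2m}S/2$.

The matrix $Z$ has rank at most $D$. Therefore the matrix with entries $1-Z^2$ has rank at most $1+D(D+1)/2\le k$, and thresholding it at $1/2$ gives $H$.

For small $\delta$ we have $N\le Cd\le n$. Repeat each row and column $\lfloor n/N\rfloor$ times and pad with zeros. This gives $M\in\mathcal M_k$ with
$$W:=\|M\|_1\ge n^2/(8S)\ge c\,d^{-2/D}n^2.$$

**A decomposition.** Fix $\beta\in(0,1)$. Let $\mathcal B$ be the set of $\alpha\in[0,1]$ for which $\alpha z$ is within $\beta/P$ of an integer for some $z\in\{1,\dots,P\}$. Its measure is at most $2\beta$. Split $H=\int_0^1e^{2\pi i\alpha Z}d\alpha$ entrywise into the integral $H_1$ over $\mathcal B$ and the remainder $H_2$. Both are real by symmetry. Parseval's identity in $t$ gives
$$\|H_1\|_F^2\le2\beta P^{2m}S\le4\beta\|H\|_F^2.$$

Let $F_\alpha=(e^{2\pi i\alpha xy})_{x,y=1}^P$. The large sieve [24] states that, for points $\alpha_r$ separated by $\Delta$ modulo one, the matrix $(e^{2\pi i\alpha_ry})_{r,\,1\le y\le P}$ has squared norm at most $P+1/\Delta$. Hence $\|F_\alpha\|^2\le2P/\beta$ for $\alpha\notin\mathcal B$.

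The matrix $H_2$ is a finite section of the block Toeplitz operator with symbol $I[\alpha\notin\mathcal B]F_\alpha^{\otimes m}$. Thus $\|H_2\|^2\le(2P/\beta)^m$. Repetition scales the spectral and Frobenius norms equally, so $M=M_1+M_2$ with
$$\|M_1\|_F^2\le4\beta W,\qquad \|M_2\|^2\le2(2/\beta)^mW/N.\tag{4}$$

**The solution.** Since $\delta W\ge cn$, the event $|\Omega|\le2\delta W$ has probability at least $1-e^{-cn}$. Work on this event, with $\delta\le\tau^2/8$.

Admissibility gives $\Phi(0)\le\Phi(\hat X)$, so $L_\omega(\hat X)\le L_\omega(0)=\omega|\Omega|$. The squares of the entries of $\hat X$ therefore sum to at most $2W/\kappa$ outside $\Omega$, and to at most $4|\Omega|\le W$ on $\Omega$. Thus $\|\hat X\|_F^2\le BW$ with $B=3/\kappa$.

Put $\eta=\tau^2/(16B)$. Suppose that $\hat X<\tau$ on fewer than $\eta W$ ones of $M$. By Cauchy–Schwarz,
$$\langle\hat X,M\rangle\ge\tau(1-\eta)W-\sqrt{\eta B}\,W\ge\tau W/2.\tag{5}$$
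Moreover, $\hat X\ge\tau$ on at least $W/2$ unobserved entries. Hence $L_\omega(\hat X)\ge(1-\omega)\tau^2W/2$.

Let $g=\lfloor\tau^2/(8\delta)\rfloor$. Divide the rows into $K=\lceil n/g\rceil\le17d/\tau^2$ groups of size at most $g$. Form $Y$ by replacing each row of $A$ with the entrywise maximum over its group. Then $Y\ge A$, its rank is at most $K$, and $\|Y\|_1\le g|\Omega|\le\tau^2W/4$. Consequently $L_\omega(Y)<L_\omega(\hat X)$, and Lemma 1 gives $T_K(\hat X)<\sqrt{KW}$. It follows that
$$\|\hat X\|_*\le\sqrt K\|\hat X\|_F+T_K(\hat X)\le2\sqrt{KBW}.$$
Combining this with (4),
$$\langle\hat X,M\rangle\le\|\hat X\|_F\|M_1\|_F+\|\hat X\|_*\|M_2\|\le\Big(2\sqrt{\beta B}+2\sqrt{2B(2/\beta)^mK/N}\Big)W.$$
Choose $\beta=\tau^2/(256B)$, and then choose $C_7$ large. Since $N\ge C_7d$, the right side is at most $\tau W/4$. This contradicts (5), so $\hat X<\tau$ on at least $\eta W$ ones. ∎

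## Appendix E. Proofs of Lemma 2 and Theorem 4

*Proof of Lemma 2.* Write $w=w_t(p)$ and $d'=\delta'n$, and define
$$V(S,x,y)=n^{-2}\sum_{a,b}S_{ab}w_{ab}\sum_{i\in a,\,j\in b}x_iy_j(M_{ij}-p_{ab}).$$

*A good triple exists.* Apply Lemma 3 with $h=1/2$ to each row part and each column part. This cuts every part into at most $\ell=\ell(k)$ pieces. Each block $a\times b$ then contains a product of pieces of size at least $|a||b|/(2\ell^2)$ on which $M$ is constant. The sum of $M-p_{ab}$ over that product has absolute value at least $\gamma\bar p_{ab}|a||b|$, where $\gamma=1/(2\ell^2)$.

Give the pieces independent random signs to obtain $x$ and $y$. The expected absolute value of a bilinear form in random signs is at least the absolute value of any one coefficient. Choosing each $S_{ab}$ to match the sign of its inner sum shows that $\max V\ge\gamma\Gamma_t$.

*The sample estimates $V$ uniformly.* First suppose that $Z^S$ is formed with the true densities. Then $x^\top Z^Sy-n^2V$ is a sum of independent centered terms bounded by $1/\delta'$. Their total variance is at most $n^2\operatorname{av}[w^2]/\delta'\le n^2\Gamma_t/(t\delta')$. There are at most $2^{2n+K^2}\le8^n$ triples. By Bernstein's inequality, with probability at least $1-e^{-n}$, all of them satisfy
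$$|n^{-2}x^\top Z^Sy-V|\le C\Big(\sqrt{\Gamma_t/(td')}+1/d'\Big).$$

Next, let $e_{ab}$ be the absolute error of the unclipped block mean. Then $\mathbb E\operatorname{av}[e]\le K/\sqrt{d'n}$. With probability at least $1-n^{-1/4}$, therefore,
$$\operatorname{av}[e]\le Kn^{-1/4}.\tag{6}$$
The function $w_t$ is $(1/t)$-Lipschitz with values in $[0,1/4]$. Replacing $p$ by $\hat p$ thus changes $n^{-2}Z^S$ by at most $3\operatorname{av}[e]/t\le3c_1\eta$ in the norm $\|\cdot\|_1$.

For large $C_1$ and small $c_1$, the two errors sum to at most $\rho\gamma\Gamma_t/4$. The selected triple then has $V\ge\rho\gamma\Gamma_t/2$.

*The potential decreases.* Inside an old block, let $p'$ range over the densities of the new blocks. Let $\Delta$ be the mean of $|p'-p|$, weighted by size. Then $V\le\operatorname{av}[w\Delta]$.

By symmetry assume $p\le1/2$, and put $\phi(z)=t\log(1+z/t)$. We have
$$\phi(\bar p')\le\phi(p')\le\phi(p)+\phi'(p)(p'-p)-\frac{t\,(p-p')_+^2}{2(t+p)^2}.$$
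The mean of $p'-p$ is zero, and the mean of $(p-p')_+$ is $\Delta/2$. By Jensen's inequality and Cauchy–Schwarz, $\Psi_t$ decreases by at least
$$\frac18\operatorname{av}\Big[\frac{t\Delta^2}{(t+\bar p)^2}\Big]\ge\frac{V^2}{8\Gamma_t}\ge\frac{\rho^2\gamma^2}{32}\,\eta.\qquad∎$$

*Proof of Theorem 4.* There are $O(\log^4d)$ calls, so each grid has at most $K=\exp(C\log^4d)$ parts per side. This gives the running time. Since $t\eta\ge1/d$, the assumption on $n$ gives the size condition of Lemma 2. With probability at least $1-n^{-1/5}$, that lemma's conclusion holds in every call with $\Gamma_t\ge\eta$, and (6) holds for the last sample.

Define $F_t=\operatorname{av}[t\bar p/(t+\bar p)]$. Both $F_t$ and $\Psi_t$ are averages of concave functions of $p$, so refinement never increases them. Direct calculation gives
$$F_t\le t,\qquad F_{2t}-F_t\le\Gamma_t,\qquad 0\le\Psi_t\le\operatorname{av}[\bar p]\le\tfrac32F_1.$$

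We claim that $\operatorname{av}[\bar p]\le4\cdot2^{-s}$ after phase $s$. This is trivial for $s=0$. During phase $s$, the induction hypothesis gives $\Psi_t\le8\cdot2^{-s}$. Take $C_2>8/c_2$. If $\Gamma_t\ge\eta$ held before every call at level $t$, then $\Psi_t$ would become negative. So at some moment at this level, $F_{2t}\le F_t+\eta$.

The levels are treated in increasing order, and bounds on $F_t$ persist under refinement. At the end of the phase, therefore,
$$F_1\le2^{-s}\Big(1+\sum_{j\ge0}(j+1)^{-2}\Big)<\tfrac83\,2^{-s}.$$
This proves the claim.

The output is wrong on at most a fraction $\bar p+2|\hat p-p|$ of each block. Its error is at most $4\cdot2^{-s_0}+2Kn^{-1/4}\le Cd^{-1/2}$. ∎

## Appendix F. Proof of Theorem 5

We turn an estimator into a test by holding out edges, as in [25]. Let $q=\lceil2\sqrt d\rceil+2\le5\sqrt d$ and $\Delta=4d(1-1/q)<(q-1)^2$. In the planted graph, pairs of different colors are joined with probability $2\delta$.

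Keep the edges between the first and last $n$ vertices, and assign each to $A$ or $A'$ by a fair coin. Under the planted law, $A$ is an observation matrix of rate $\delta$ for $M_{ij}=I[a_i\ne b_j]$, where $a_i$ and $b_j$ are the colors. This matrix lies in $\mathcal M_2\subseteq\mathcal M_k$, with
$$u_i=(2^{a_i},2^{-a_i})/5,\qquad v_j=(2^{-b_j},2^{b_j}).$$

Run the supposed estimator on $A$. Let $E$ be the set of positions with $\hat X_{ij}<1/2$ and $A_{ij}=0$. Declare the graph planted if $|E|\ge n^2/(2q)$ and $A'$ has at most $\delta|E|/4$ ones in $E$.

Under the null law, given $A$ and $\hat X$, the entries of $A'$ in $E$ are independent with means at least $\delta/2$. Since $\delta n^2/q\to\infty$, Chernoff's bound shows that the test declares the graph planted with probability $o(1)$.

Under the planted law, with probability $1-o(1)$, the matrix $M$ has $(1+o(1))n^2/q$ zeros and $R(\hat X)\le1/(200q)$. Rounding $\hat X$ at $1/2$ then makes at most $n^2/(50q)$ errors. Hence $|E|\ge n^2/(2q)$, and $E$ contains at most $|E|/25$ ones of $M$. Given $M$, $A$ and $\hat X$, each of these appears in $A'$ independently with probability $\delta/(1-\delta)\le2\delta$. By Chernoff's bound, the test declares the graph planted with probability $1-o(1)$. This contradicts the conjecture. ∎

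## References

[1] C. Liu and H. Shan, "Binary matrix completion with nonconvex regularizers," arXiv:1904.03807, 2019.

[2] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Foundations of Computational Mathematics*, vol. 9, 2009.

[3] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, "1-bit matrix completion," *Information and Inference*, vol. 3, 2014.

[4] C.-J. Hsieh, N. Natarajan, and I. S. Dhillon, "PU learning for matrix completion," in *ICML*, 2015.

[5] H. Gui and Q. Gu, "Towards faster rates and oracle property for low-rank matrix estimation," arXiv:1505.04780, 2015.

[6] S. Negahban and M. J. Wainwright, "Restricted strong convexity and weighted matrix completion: optimal bounds with noise," *Journal of Machine Learning Research*, vol. 13, 2012.

[7] Y. Xiang, T. Zhang, X. Wang, A. Shojaie, and N. Simon, "On the optimality of nuclear-norm-based matrix completion for problems with smooth non-linear structure," arXiv:2105.01874, 2021.

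[8] N. Srebro, N. Alon, and T. Jaakkola, "Generalization error bounds for collaborative prediction with low-rank matrices," in *NIPS*, 2004.

[9] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electronic Journal of Statistics*, vol. 11, 2017.

[10] N. B. Shah, S. Balakrishnan, A. Guntuboyina, and M. J. Wainwright, "Stochastically transitive models for pairwise comparisons: statistical and computational issues," *IEEE Transactions on Information Theory*, vol. 63, 2017.

[11] J. Xu, "Rates of convergence of spectral methods for graphon estimation," in *ICML*, 2018.

[12] S. Chatterjee, "Matrix estimation by universal singular value thresholding," *Annals of Statistics*, vol. 43, 2015.

[13] Y. Luo and C. Gao, "Computational lower bounds for graphon estimation via low-degree polynomials," arXiv:2308.15728, 2023.

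[14] J. Tidor and H.-H. H. Yu, "Multilevel polynomial partitioning and semialgebraic hypergraphs: regularity, Turán, and Zarankiewicz results," arXiv:2407.20221, 2024.

[15] F. Natterer, *The Mathematics of Computerized Tomography*. Wiley, 1986.

[16] H. Hatami, K. Hosseini, and S. Lovett, "Sign-rank vs. discrepancy," *Theory of Computing*, vol. 18, 2022.

[17] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[18] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM Journal on Computing*, vol. 35, 2006.

[19] M. Kearns and Y. Mansour, "On the boosting ability of top-down decision tree learning algorithms," *Journal of Computer and System Sciences*, vol. 58, 1999.

[20] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová, "Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications," *Physical Review E*, vol. 84, 2011.

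[21] A. S. Bandeira, J. Banks, D. Kunisky, C. Moore, and A. S. Wein, "Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs," in *COLT*, 2021.

[22] C. M. Le, E. Levina, and R. Vershynin, "Concentration and regularization of random graphs," *Random Structures & Algorithms*, vol. 51, 2017.

[23] V. Koltchinskii, K. Lounici, and A. B. Tsybakov, "Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion," *Annals of Statistics*, vol. 39, 2011.

[24] H. L. Montgomery and R. C. Vaughan, "The large sieve," *Mathematika*, vol. 20, 1973.

[25] J. Ding, Y. Hua, L. Slot, and D. Steurer, "Low degree conjecture implies sharp computational thresholds in stochastic block model," arXiv preprint, 2025.
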